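# A Threshold Theorem for Inference in Mixed Markov Fields with Distinct Addresses

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when inference in a Mixed Markov Field is computationally feasible. We consider fields with finitely many intensities, in which templates may be absent and no two templates share an address. Two numbers govern the worst case. The *load* β is a Dobrushin-type norm of the potentials. The *reach* R is at most the square root of the largest odds that a template, taken alone, is present. If β(R + 7) < 1, a Gibbs sampler converges in polynomial time on every graph. If β(R − 1/2) > 1, no polynomial-time algorithm approximates the partition functions of all such fields unless NP = RP. The threshold is therefore βR = 1, asymptotically as R → ∞. The same theorem holds for interacting monomer–dimer systems on arbitrary graphs, with 2R the largest zero of the matching polynomial.

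## 1 Introduction

A prior model is useful in vision only if one can compute with the posterior. For Markov Random Fields there is a classical guarantee. When the total interaction at each site is less than 1, the condition of DOBRUSHIN (1968) holds (SIMON 1979), and the Gibbs sampler of GEMAN and GEMAN (1984) converges quickly. Single-site potentials do not enter this condition. The guarantee therefore survives pixelwise data of any strength.

MUMFORD (1996) proposed adding *address* variables, whose values are vertices of the graph. FRIDMAN (1999) developed this proposal into the Mixed Markov Field and established the equivalence of its Markov and Gibbs descriptions. FRIDMAN (2003) extended the framework and described an inference procedure. A main motive was computational: although a template may point anywhere, only a few links exist in any one configuration. We ask how much of the classical guarantee this preserves.

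Consider the usual correspondence problem, in which two templates cannot claim the same pixel. Moving one template may evict a second, which evicts a third, and so on. The chain ends when a template finds a vacant pixel or leaves the image. Strong data make templates reluctant to leave, so they can make the chains long. Every template or pixel along a chain also disturbs its neighbors through the potentials, and each disturbance may start a new chain.

If a chain involves about R templates and each step causes about β disturbances, one expects trouble at βR = 1. We prove that, for large R, this is asymptotically the boundary of efficient inference. Below it a Gibbs sampler succeeds. Above it every polynomial-time algorithm fails on some field, unless NP = RP. In particular, with distinct addresses, *no positive interaction strength is safe for all data*, and the safe strength decays as the inverse square root of the odds supplied by the data.

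## 2 The Definitions of Load and Reach

Let I be a finite set of pixels and A a finite set of templates. The elements of S = I ∪ A are called *sites*, and n = |S| ≥ 2. Each pixel has an intensity from a finite set. Each template has an address in I ∪ {nil}, and the addresses other than nil are distinct. Templates may still overlap and interact through neighboring pixels.

We describe such a field by the following components:

- a set of *tiles*. A tile is an absent template, a vacant pixel with an intensity, or a template together with its pixel and that pixel's intensity. The first two kinds are *singles* and the third is a *link*. The *support* of a tile is the set of sites it covers. A configuration s is a partition of S into tiles, and the state $s_v$ of a site v is the tile that covers it;

- a weight V(τ) > 0 for each tile τ. Forbidden tiles are omitted, but every site must have at least one single. Rescaling all the tiles that cover a site does not change the distribution, so we assume that the singles at each site have total weight 1. We write $w_{uv}$ for the total weight of the links with support {u, v};

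- a family $\mathfrak C$ of subsets of S, each with at least two elements, and a real potential $\Phi_C(s_C)$ for each $C\in\mathfrak C$. We set $\Phi_C=0$ on tuples of states that occur in no configuration.

The field is the distribution

$$P(s)=\frac1Z\prod_{\tau\in s}V(\tau)\,\exp\sum_{C\in\mathfrak C}\Phi_C(s_C).\tag{1}$$

When C is a clique of pixels, $s_C$ records its intensities and the templates pointing into it, so $e^{\Phi_C}$ is a neighbor potential $V_C(x_C;i_{\uparrow C})$ of FRIDMAN (1999). When C consists of templates, we obtain his static clique potentials. Potentials on one-element cliques are absorbed into V. Thus (1) includes his positive fields with finitely many intensities, conditioned on distinct addresses. The posterior given an *observed image* is the case of one intensity per pixel.

Put

$$b_C=\max|\Phi_C|,\qquad \beta_v=\sum_{C\ni v}(|C|-1)\,b_C .$$

The **load** of the field is the maximum, over tiles, of the sum of $\beta_v$ over the support of the tile. Without templates this is the norm used by SIMON (1979).

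The strength of the data can be measured in two ways. The first is

$$\lambda=\max_{a\in A}\sum_{i\in I}w_{ai},$$

the largest odds that a template is present when the potentials and the other templates are ignored. The second uses the matching polynomials

$$M_U(z)=\sum_J(-1)^{|J|}z^{|U|-2|J|}\prod_{uv\in J}w_{uv},\qquad U\subseteq S,$$

where J runs over the matchings inside U. Let ρ be the largest zero of $M_S$. HEILMANN and LIEB (1972) proved that the zeros are real and interlace when a site is deleted. Hence

$$M_U(z)>0\qquad\text{for all }U\subseteq S,\ z>\rho.\tag{2}$$

They also proved that $\rho\le2\sqrt{(\Delta-1)w}$ if every site has at most Δ ≥ 2 possible partners and all $w_{uv}\le w$.

The **reach** of the field is $\min(\sqrt\lambda,\rho/2)$. A field is *of type* (β, R) if its load is at most β and its reach is at most R. Since $w_{uv}\le\lambda$, and $w_{uv}\le\rho^2$ by (2), such a field has $w_{uv}\le4R^2$.

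Finally, a *block* is the support of a tile. One step of the *Gibbs sampler* picks a block B uniformly at random. If a link of the current configuration has exactly one end in B, nothing happens. Otherwise B is retiled according to its conditional distribution given the tiles outside B. We start the sampler with no links, each site choosing a single independently with the probabilities V(τ).

## 3 A Threshold Theorem

Our main theorem says that

1. the Gibbs sampler is efficient for all fields whose load is a little below the reciprocal of their reach, and

2. a little above that value, no algorithm is efficient for all fields unless NP = RP.

Two boundary cases are well understood. With no templates, load less than 1 implies Dobrushin's condition, while any bound greater than 1 admits the hard Ising models of SLY and SUN (2014). With no potentials, (1) is a monomer–dimer system. JERRUM and SINCLAIR (1989) sampled it in time polynomial in n and the weights. JERRUM, SINCLAIR and VIGODA (2004) removed the dependence on the magnitude of the weights for bipartite graphs.

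Much more is known about the second case. Disagreements between matchings travel along paths (VAN DEN BERG and BROUWER 2000), and their square-root length scale appears in BAYATI et al. (2007) and CHEN, LIU and VIGODA (2021). Recent work treats log-concave degree constraints (CHEN and GU 2024; CHEN, CHEN and ZHANG 2026) and gives near-linear mixing at fixed activity (MIAO and YIN 2026). These results do not allow general potentials between sites, which can create phase transitions (ALBERICI, CONTUCCI and MINGIONE 2014). We know of no earlier determination, even in order of magnitude, of how much interaction efficient inference can tolerate at large weights.

For algorithmic statements, V and Φ are given by tables of rational numbers. We call inference *intractable* on a class of fields if there is c′ > 0 such that, unless NP = RP, no randomized polynomial-time algorithm approximates Z within a factor $e^{c'n}$ throughout the class, and none samples within total variation distance ε in time polynomial in the input size and 1/ε.

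**Theorem 3.1** *Consider the fields (1) of type (β, R).*

**(a)** *Suppose β(R + 7) ≤ 1 − δ, where δ > 0. For 0 < ε < 1/2, the Gibbs sampler is within total variation distance ε of P after*

$$\delta^{-16}(n+R)^{c}\log(1/\varepsilon)$$

*steps, where c is an absolute constant. Moreover, a randomized algorithm approximates Z within a factor 1 + ε in time polynomial in the input size, R, 1/δ and 1/ε.*

**(b)** *Suppose β(R − 1/2) > 1. Then inference is intractable. Also, with no complexity assumption, there are arbitrarily large fields of this type whose Gibbs sampler has spectral gap $e^{-\Omega(n)}$. Both statements hold with an observed image, pair potentials, two possible pixels for each template, and λ ≤ 2R².*

Thus the reciprocal of the critical load lies between R − 1/2 and R + 7. Part (a) places no bound on the degrees, on the sizes of the cliques, or on the number of templates competing for a pixel.

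The proof is in the Appendix. Its main step is a bound on eviction chains that stays valid when the potentials are changed adversarially along the chain (Lemma A.1). This lets us charge each site's interactions only once, which gives the leading constant 1 (Lemma A.2).

The theorem determines the order of the threshold in terms of the odds alone.

**Corollary 3.2** *For fields (1) with load at most β and odds at most λ, the Gibbs sampler converges in polynomial time if $\beta(\sqrt\lambda+7)<1$. Inference is intractable if $\beta(\sqrt{\lambda/2}-1/2)>1$.*

## 4 Examples

### 4.1 The Face Template

In the model of FISCHLER and ELSCHLAGER (1973), placing part a at pixel i costs $l_a(i)$, and a spring between parts a and b costs $g_{ab}(i_a,i_b)$. Allow parts to be missing, measure $l_a$ relative to the cost of omitting a, and require distinct positions. The posterior has the form (1) with

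$$\lambda=\max_a\sum_i e^{-l_a(i)},\qquad \beta=\max_a\sum_b\max|g_{ab}|.$$

It can be sampled efficiently when $\beta(\sqrt\lambda+7)<1$, for any number of parts and any arrangement of springs.

If parts are allowed to coincide and the springs form a forest, dynamic programming gives exact inference at every spring strength (FELZENSZWALB and HUTTENLOCHER 2005). With distinct positions and an unbounded number of parts, even the simplest forests do not improve the asymptotic threshold.

**Theorem 4.1** *For every κ > 1 there is $R_0$ with the following property. For $R\ge R_0$, inference is intractable on the fields of type (κ/R, R) in which the image is observed, every potential joins two templates, and each template belongs to at most one potential. The same holds with pixels in place of templates.*

This is also proved in the Appendix.

### 4.2 Templates on a Line

In the pixel version of Theorem 4.1, the interacting pixels form disjoint pairs. We may list the pixels so that the two members of each pair are consecutive. Hence βR = 1 is already the asymptotic threshold for one-dimensional signals with nearest-neighbor potentials and no springs. The two possible addresses of a template may be far apart on the line. The difficulty comes from the dynamic links, since a Markov Random Field on a line is a Markov chain.

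### 4.3 Interacting Dimers

Formula (1) still makes sense if links may join any two sites, as when image elements are paired with each other. It is then a monomer–dimer system with arbitrary potentials on an arbitrary weighted graph.

**Theorem 4.2** *Consider such systems with $\beta_v\le b$ at every site and with largest matching zero at most ρ. If b(ρ + 14) ≤ 1 − δ, where δ > 0, the conclusions of Theorem 3.1(a) hold with R = ρ/2. If b(ρ − 1) > 1, inference is intractable.*

For example, at activity w on any graph of maximum degree Δ ≥ 2, efficient sampling survives every interaction with $b<1/(2\sqrt{(\Delta-1)w}+14)$.

## 5 Conclusion

For Mixed Markov Fields with distinct addresses, Dobrushin's condition β < 1 is replaced by βR < 1, up to a bounded additive correction to R. For large reach, no polynomial-time algorithm has an asymptotically larger worst-case range than the Gibbs sampler, unless NP = RP.

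We have not found the exact threshold at a fixed finite reach. In terms of λ alone, our bounds differ asymptotically by a factor √2. Fields that penalize shared addresses without forbidding them are not covered.

## Appendix

Fix a field of type (β, R). The proof of part (a) uses the division of sites into pixels and templates only in the estimates involving λ.

A *subfield* consists of a set U ⊆ S and, for each $C\in\mathfrak C$, a function $\Psi_C$ of the states in C ∩ U with $|\Psi_C|\le b_C$. Formula (1), with Ψ in place of Φ, defines a distribution on the tilings of U. We use one letter, such as μ, for a subfield and its distribution. Conditioning μ on $s_v=\tau$ gives the tile τ together with a subfield on the remaining sites. Its potentials $\Psi^\tau$ are obtained by substituting τ into Ψ.

A *removal* of v from μ is any subfield on U − v whose potentials agree with those of μ for all C not containing v. Let μ − v be the set of removals. Write v ∼ u for the event that v and u are linked. Define recursively

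$$\ell(\mu,v)=1+\max_{\mu'\in\mu-v}\ \sum_{u\in U-v}\mu(v\sim u)\,\ell(\mu',u).$$

The maximum exists by compactness, since ℓ is continuous in the potentials by induction on |U|.

**Lemma A.1** *For every subfield μ and every site v of it, $\ell(\mu,v)\le2+e^{2\beta}R$.*

*Proof.* We unfold the recursion on the tree of self-avoiding paths from v, the path tree of GODSIL (1981). A node ξ carries a subfield $\mu_\xi$ on a set $U_\xi$ and a site $v_\xi\in U_\xi$. The root carries (μ, v). The children of ξ correspond to the possible partners of $v_\xi$ in $U_\xi$, and they all carry the same maximizing removal. For a child η of ξ, write $w_\eta=w_{v_\xi v_\eta}$.

Run a walk from the root. At ξ it moves to the child η with probability $\mu_\xi(v_\xi\sim v_\eta)$. It stops with the remaining probability p(ξ), which is the probability that $v_\xi$ is single. Let y(ξ) be the probability of visiting ξ, and let t(ξ) = y(ξ)p(ξ). Then

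$$\ell(\mu,v)=\sum_\xi y(\xi),\qquad \sum_\xi t(\xi)=1 .$$

Fix a child η of ξ, and let $Z_\xi,Z_\eta$ be the partition functions of their subfields. Let Y be the partition function on $U_\xi-\{v_\xi,v_\eta\}$ that uses only those potentials of $\mu_\xi$ for which C avoids both sites. These are also potentials of $\mu_\eta$. The bounds $b_C$ of the other potentials sum to at most β. Therefore

$$Z_\xi\,\mu_\xi(v_\xi\sim v_\eta)\le e^{\beta}w_\eta Y,\qquad Z_\eta\,p(\eta)\ge e^{-\beta}Y,\qquad Z_\xi\,p(\xi)\ge e^{-2\beta}Z_\eta .$$

Together these give $\mu_\xi(v_\xi\sim v_\eta)\le e^{4\beta}w_\eta\,p(\xi)p(\eta)$. Multiplying by y(ξ)y(η) and taking square roots, we obtain

$$y(\eta)\le e^{2\beta}\sqrt{w_\eta\,t(\xi)\,t(\eta)} .\tag{3}$$

*The bound by ρ.* For z > ρ put $h(\xi)=M_{U_\xi-v_\xi}(z)/M_{U_\xi}(z)$, which is positive by (2). The recurrence $M_U=zM_{U-v}-\sum_u w_{uv}M_{U-v-u}$ becomes

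$$\frac1{h(\xi)}+\sum_{\eta\text{ child of }\xi}w_\eta h(\eta)=z .$$

Now $2\sqrt{w_\eta t(\xi)t(\eta)}\le w_\eta h(\eta)t(\xi)+t(\eta)/h(\eta)$. When this is summed over the edges of the tree, each t(ξ) receives a coefficient at most z. Letting z decrease to ρ gives $\ell(\mu,v)\le1+e^{2\beta}\rho/2$.

*The bound by λ.* We may assume λ > 0. Let $Y_I$ be the sum of y(η) over the non-root nodes whose site is a pixel. Their parents are template nodes. Using

$$2\sqrt{w_\eta t(\xi)t(\eta)}\le w_\eta t(\xi)/\sqrt\lambda+\sqrt\lambda\,t(\eta)$$

in (3) gives $Y_I\le e^{2\beta}\sqrt\lambda/2$. Every visit to a non-root template node follows a visit to a pixel node, so those nodes contribute at most $1+Y_I$. Hence $\ell(\mu,v)\le2+e^{2\beta}\sqrt\lambda$. ∎

For two distributions of states on the same set of sites, let W be the least expected number of sites at which they differ, over all couplings. By Kantorovich duality, W is also the largest difference between the expectations of a function that is 1-Lipschitz for the Hamming distance. The next lemma is a form of *coupling independence* (CHEN and ZHANG 2023). Without potentials, its recursion is of the kind used by CHEN and GU (2024).

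**Lemma A.2** *Let χ = R + 7, suppose βχ < 1, and put L = 2χ/(1 − βχ). For every subfield μ, every site v of it, and any two possible states τ, τ′ of v,*

$$W\big(\mu(\cdot\mid s_v=\tau),\ \mu(\cdot\mid s_v=\tau')\big)\le L .$$

*Proof.* We use induction on the number k of sites. Assume the statement for all subfields with fewer than k sites.

*Step 1: changing potentials.* Let $\nu_0,\nu_1$ be subfields on the same set U, with |U| < k. Suppose their potentials $\Psi^0,\Psi^1$ differ only for the sets C containing a given site v ∉ U. We claim that

$$W(\nu_0,\nu_1)\le\beta_vL .\tag{4}$$

Linear interpolation of the potentials gives subfields $\nu_t$. For a 1-Lipschitz function f,

$$\frac{d}{dt}\nu_t(f)=\sum_{C\ni v}\operatorname{Cov}_{\nu_t}\big(f,\Psi^1_C-\Psi^0_C\big).$$

To bound one term, reveal the states in C ∩ U one at a time. This takes at most |C| − 1 steps and determines $\Psi^1_C-\Psi^0_C$. The covariance is the sum of the expected conditional covariances of the two martingale increments.

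Given the past, the increment for f lies in an interval of length L, by the induction hypothesis. The other increment lies in an interval of length $4b_C$. A variable confined to an interval has standard deviation at most half its length. Each step therefore contributes at most $Lb_C$ in absolute value, which proves (4).

*Step 2: removing a site.* For a subfield μ on U with |U| ≤ k, define

$$r(\mu,v)=1+\sup_{\mu'\in\mu-v}W(\mu|_{U-v},\mu'),$$

where $\mu|_{U-v}$ is the law of the states in U − v. Fix μ′ ∈ μ − v, with potentials Ψ′. Let $\mu^\tau$ be the law of the states in U − v given $s_v=\tau$. Then

$$W(\mu^\tau,\mu')\le\begin{cases}\beta_vL&\text{if τ is a single,}\\ \beta_vL+r(\mu',u)&\text{if τ links v to u.}\end{cases}\tag{5}$$

The first case is (4). For the second, define a subfield μ″ on U − v − u with potentials $\Psi^\tau_C$ when u ∈ C and $\Psi'_C$ otherwise. It is a removal of u from μ′, so it is within r(μ′, u) − 1 of $\mu'|_{U-v-u}$. Its potentials differ from $\Psi^\tau$ only when v ∈ C, so by (4) it is within $\beta_vL$ of $\mu^\tau|_{U-v-u}$. The site u adds at most 1. This proves (5).

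Averaging (5) over τ gives

$$r(\mu,v)\le1+\beta_vL+\sup_{\mu'\in\mu-v}\sum_u\mu(v\sim u)\,r(\mu',u).$$

For every possible partner u we have $\beta_u\le\beta-\beta_v$, and $\beta-\beta_v\ge0$ in any case. A second induction on |U| now yields

$$r(\mu,v)\le(1+\beta L/2)\,\ell(\mu,v)+\beta_vL/2 .\tag{6}$$

Indeed, inserting (6) for r(μ′, u) bounds r(μ, v) by

$$1+\beta_vL+(1+\beta L/2)\big(\ell(\mu,v)-1\big)+(\beta-\beta_v)L/2,$$

which equals the right side of (6).

*Step 3: closing the induction.* Put $\ell^*=2+e^{2\beta}R$. Since β < 1/7, we have $e^{2\beta}\le1+3\beta$. Since also βR < 1, it follows that $\ell^*+2\le\chi$.

Let μ have k sites and choose any μ′ ∈ μ − v. By (5), (6) and Lemma A.1, both $\mu^\tau$ and $\mu^{\tau'}$ are within $\beta L+(1+\beta L/2)\ell^*$ of μ′. Counting v itself, the distance in the lemma is at most

$$1+2\beta L+(2+\beta L)\ell^*\le(2+\beta L)\chi=L.\qquad∎$$

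We next introduce notation for the sampler. Fix a real function f of the configuration. For a finite nonnegative measure ν put

$$\mathcal V(\nu)=\min_{z\in\mathbf R}\sum_s\nu(s)\big(f(s)-z\big)^2 .$$

This functional is homogeneous and superadditive in ν. For a probability measure it is the variance of f.

For a block B, a *B-class* is a maximal set of configurations in which B is a union of tiles and the tiles outside B are fixed. Put

$$\mathcal E(\nu)=\sum_B\ \sum_{B\text{-classes }\Gamma}\mathcal V(\nu\,1_\Gamma).$$

Then $\mathcal E$ is also homogeneous and superadditive. The Dirichlet form of the Gibbs sampler is $\mathcal E(P)$ divided by the number of blocks, which is at most n².

**Lemma A.3** *Let μ consist of some fixed tiles and a subfield with zero potentials on the other sites. Then $\mathcal V(\mu)\le(n+R)^{c_0}\,\mathcal E(\mu)$, where $c_0$ is an absolute constant.*

*Proof.* The supports of the links of the subfield form a matching J, with law $\pi(J)\propto\prod_{e\in J}w_e$. Let g(J) = μ(f | J). Given J, the tiles on the different supports are independent. The Efron–Stein inequality therefore bounds the expected conditional variance of f by $\mathcal E(\mu)$. It remains to bound the variance of g.

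We use the following result of JERRUM and SINCLAIR (1989). On any weighted graph with at most n vertices there is a π-reversible chain whose moves add an edge, delete an edge, or replace one edge by another, and whose inverse spectral gap T is bounded by a fixed polynomial in n and $\max(1,\max_e w_e)$.

Put $D(J)=\sum_{e\in J}(g(J)-g(J-e))^2$. Each move from J to J′ satisfies $(g(J)-g(J'))^2\le2D(J)+2D(J')$. Hence $\operatorname{Var}_\pi g\le2T\,\pi(D)$.

Fix a two-site block e of the subfield. In an e-class Γ of positive measure, the two sites are linked with probability $w_e/(1+w_e)$. Let $d_\Gamma$ be the difference between the means of f on the linked and unlinked parts of Γ. Then

$$\mathcal V(\mu1_\Gamma)\ge\mu(\Gamma)\frac{w_e}{(1+w_e)^2}\,d_\Gamma^2 .$$

For J containing e, the difference g(J) − g(J − e) is the μ-weighted average of $d_\Gamma$ over the classes whose matching outside e is J − e. By Jensen's inequality,

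$$\sum_{J\ni e}\pi(J)\big(g(J)-g(J-e)\big)^2\le(1+w_e)\sum_{e\text{-classes }\Gamma}\mathcal V(\mu1_\Gamma).$$

Sum over e and use $w_e\le4R^2$. This gives $\mathcal V(\mu)\le\big(1+2T(1+4R^2)\big)\mathcal E(\mu)$. ∎

**Proof of Theorem 3.1(a):** We switch off the potentials gradually, at the price of revealing some states. This is a localization scheme in the sense of CHEN and ELDAN (2022). It is the event-based scheme of CHEN, JU, MIAO, YIN and ZHANG (2026), and we include the calculation that we need.

Let k run over the pairs $(C_k,\sigma_k)$, where $C_k\in\mathfrak C$ and $\sigma_k$ is a tuple of states on $C_k$. Put

$$E_k=\{s_{C_k}=\sigma_k\},\qquad c_k=b_{C_k}+\Phi_{C_k}(\sigma_k)\in[0,2b_{C_k}],\qquad H=\sum_kc_k1_{E_k}.$$

Thus H differs from $\sum_C\Phi_C$ by a constant. For 0 ≤ t ≤ 1 and each finite sequence $\omega=(k_1,\dots,k_m)$, including the empty one, define the measure

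$$\nu_{t,\omega}=P\,e^{-tH}\,\frac{t^m}{m!}\prod_{j=1}^mc_{k_j}1_{E_{k_j}} .$$

Summing the exponential series gives $\sum_\omega\nu_{t,\omega}=P$. When $\nu_{t,\omega}\ne0$, its normalization $\mu_{t,\omega}$ consists of fixed tiles and a subfield of the field with potentials (1 − t)Φ. Lemma A.2 applies to it with the constant

$$L_t=\frac{2\chi}{1-(1-t)\beta\chi}.$$

Let $G(t)=\sum_\omega\mathcal V(\nu_{t,\omega})$, so that $G(0)=\operatorname{Var}_Pf$. The factorials justify termwise differentiation. After reindexing, the factors $t^m/m!$ contribute $\sum_{\omega,k}c_k\mathcal V(\nu_{t,\omega}1_{E_k})$ to the derivative. The factor $e^{-tH}$ contributes

$$-\sum_{\omega,k}c_k\sum_{s\in E_k}\nu_{t,\omega}(s)\big(f(s)-\mu_{t,\omega}(f)\big)^2 .$$

Adding the two contributions, we find

$$G'(t)=-\sum_{\omega,k}c_k\,\nu_{t,\omega}(E_k)\,\big(\mu_{t,\omega}(f\mid E_k)-\mu_{t,\omega}(f)\big)^2 .\tag{7}$$

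Write $\mu=\mu_{t,\omega}$ and discard the indices with $c_k\mu(E_k)=0$. We claim that

$$\sum_kc_k\,\mu(E_k)\big(\mu(f\mid E_k)-\mu(f)\big)^2\le8\beta L_t\operatorname{Var}_\mu f .\tag{8}$$

The left side is the sum of the squared inner products, in $L^2(\mu)$, of f − μ(f) with the functions $\sqrt{c_k/\mu(E_k)}\,(1_{E_k}-\mu(E_k))$. So it suffices to bound the largest eigenvalue of their Gram matrix. That matrix is similar, by a diagonal scaling, to

$$\Lambda_{kl}=c_l\big(\mu(E_l\mid E_k)-\mu(E_l)\big).$$

By Lemma A.2 and the convexity of W, conditioning on one state moves a subfield by at most $L_t$. Conditioning on the sites of $C_k$ in turn gives $W(\mu(\cdot\mid E_k),\mu)\le|C_k|L_t$. If (s, s′) is an optimal coupling, then

$$\sum_l|\Lambda_{kl}|\,|C_l|\le\sum_C4b_C|C|\Pr(s_C\ne s'_C)\le\sum_v\Pr(s_v\ne s'_v)\sum_{C\ni v}4b_C|C|\le8\beta L_t|C_k| .$$

The last step uses |C| ≤ 2(|C| − 1). These weighted row sums bound the spectral radius of Λ, which proves (8).

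By (7) and (8), $G'\ge-8\beta L_tG$. Integration gives $G(1)\ge(1-\beta\chi)^{16}G(0)$. At t = 1 the potentials vanish, so Lemma A.3 and superadditivity give

$$\delta^{16}\operatorname{Var}_Pf\le G(1)\le(n+R)^{c_0}\sum_\omega\mathcal E(\nu_{1,\omega})\le(n+R)^{c_0}\mathcal E(P).$$

The spectral gap is therefore at least $\delta^{16}n^{-2}(n+R)^{-c_0}$.

The sampler is an average of orthogonal projections, so it has no negative eigenvalues. Since $|\sum_C\Phi_C|\le n\beta\le n$, its initial law has density at most $e^{2n}(1+4nR^2)^n$ with respect to P. The standard $L^2$ estimate gives the stated number of steps.

Finally, let Z(t) be the partition function with potentials tΦ. The algorithm of JERRUM and SINCLAIR (1989) approximates Z(0). Each ratio Z((j + 1)/n)/Z(j/n) is the expectation of $\exp(\frac1n\sum_C\Phi_C)$ under a field of type (β, R). This variable lies in $[e^{-\beta},e^{\beta}]$, so polynomially many samples estimate all n ratios to relative accuracy O(ε/n). Q.E.D.

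The last paragraph reduces the approximation of Z to sampling for every fixed type. It also preserves the structural restrictions in our hardness statements. To prove intractability, it is therefore enough to treat Z.

**Proof of Theorem 3.1(b):** We reduce from maximum cut. There is $\varepsilon_0>0$ such that it is NP-hard to approximate, within $\varepsilon_0q$, the maximum cut size cut(Q) of a graph Q with q vertices and maximum degree three (ALIMONTI and KANN 2000). As in GALANIS, KALAVASIS and KANDIROS (2024), we join ferromagnetic gadgets by weak antiferromagnetic couplings. Here the gadgets are rings of competing templates.

*Step 1: one ring.* Place N templates and N pixels alternately around a circle. Each template may link to either adjacent pixel, with weight w ≤ R². A disjoint union of such rings has $\rho\le2\sqrt w$ and λ = 2w, so its reach is at most R.

Give a link the sign +1 if its pixel is clockwise from its template, and −1 otherwise. Let $\sigma_v$ be the sign of the link covering v, or 0 if v is single. Let Nm be the sum of the signs of all links, so that m ∈ [−1, 1].

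Tilting by $e^{hNm}$ gives the transfer matrix

$$\begin{pmatrix}1&we^{h}\\1&0\end{pmatrix}\begin{pmatrix}1&we^{-h}\\1&0\end{pmatrix},$$

with trace 1 + 2w cosh h and determinant w². Its eigenvalues are $we^{\pm\theta(h)}$, where θ > 0 satisfies

$$\cosh\theta(h)=\cosh h+\frac1{2w},\qquad\theta''(0)=\frac{w}{\sqrt{w+1/4}} .\tag{9}$$

Without potentials, the ring therefore has partition function $2w^N\cosh N\theta(0)$, and

$$\mathbf E\,e^{hNm}=\frac{\cosh N\theta(h)}{\cosh N\theta(0)}\le2e^{N(\theta(h)-\theta(0))}.$$

Let $K(y)=\sup_h\big(hy-\theta(h)+\theta(0)\big)$. This function is even, convex and lower semicontinuous. It is finite on [−1, 1] because θ(h) ≥ |h|, and so it is continuous there. Near zero, $K(y)=y^2/(2\theta''(0))+o(y^2)$.

The function θ is finite and differentiable everywhere. Markov's inequality and the Gärtner–Ellis theorem (DEMBO and ZEITOUNI 1998) give, for y ∈ [−1, 1] and η > 0,

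$$\Pr(m=y)\le2e^{-NK(y)},\qquad\liminf_{N\to\infty}\frac1N\log\Pr(|m-y|<\eta)\ge-K(y).\tag{10}$$

We have $R^2/\sqrt{R^2+1/4}\ge R-1/2$. After decreasing β slightly if necessary, we can therefore take β, w ≤ R² and γ ∈ (0, 1) rational with γβθ″(0) > 1. The even continuous function

$$\varphi(y)=\gamma y^2/2-K(y)/\beta$$

then has a maximum on [−1, 1] that exceeds φ(0) = 0.

*Step 2: joining rings.* Let α ∈ (0, (1 − γ)/3) be rational, and let γN/2 and αN be integers. Take one ring for each vertex of Q. Choose either the templates or the pixels as the *carriers* of the potentials.

Order the N carriers of each ring uniformly at random, independently for different rings. Pair the first γN consecutively, and give each pair the potential $\beta\sigma_u\sigma_v$. From the following positions, allot a separate group of αN carriers to each incident edge of Q. For each edge, pair its two groups in order, and give each pair the potential $-\beta\sigma_u\sigma_v$.

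Call the result the *sparse field*, and let $H^{\rm sp}$ be the sum of its potentials. Averaging each pair potential over the random orders gives the *averaged field*, with sum $\bar H$. Both fields have load at most β, because a tile covers at most one carrier. If $m_j$ is the value of m on ring j, then

$$\bar H=\beta N\Big(\sum_j\gamma m_j^2/2-\alpha\sum_{jk\in E(Q)}m_jm_k\Big)+O(\beta q).$$

Let $\bar Z$ be the partition function of the averaged field. Let $Z_0$ be the explicit partition function without potentials. Define

$$F_\varphi(Q)=\max_{y\in[-1,1]^q}\Big(\sum_j\varphi(y_j)-\alpha\sum_{jk\in E(Q)}y_jy_k\Big).$$

Then, uniformly in Q as N → ∞,

$$\frac1{\beta N}\log\frac{\bar Z}{Z_0}=F_\varphi(Q)+o(1)\,q .\tag{11}$$

For the upper bound, apply the first part of (10) to each of the at most $(2N+1)^q$ values of $(m_j)$. For the lower bound, round a maximizer to a fixed finite η-net of [−1, 1] and apply the second part of (10) to each ring. Then let η → 0, using uniform continuity and the degree bound.

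*Step 3: recovering the cut.* This step applies to any even continuous φ on [−1, 1] whose maximum $\varphi_*$ exceeds φ(0). Let $y_*>0$ be its largest maximizer. Uniformly in Q as α → 0,

$$F_\varphi(Q)=q\varphi_*+\alpha y_*^2\big(2\,\mathrm{cut}(Q)-|E(Q)|\big)+o(\alpha)\,q .\tag{12}$$

For the lower bound, take $y_j=\pm y_*$ according to a maximum cut. For the upper bound, truncate the coordinates to $[-y_*,y_*]$ in the edge sum. This changes that sum by at most $3\sum_j(|y_j|-y_*)_+$. The truncated edge sum is multilinear, so its extremes occur at the corners of the cube. Finally,

$$\max_{|y|\le1}\big(\varphi(y)+3\alpha(|y|-y_*)_+\big)=\varphi_*+o(\alpha),$$

because every limit point of its maximizers, as α → 0, maximizes φ. This proves (12).

Put $c_1=\alpha y_*^2\varepsilon_0$, and fix α so small that the error in (12) is at most $c_1q/2$. Any estimate of $F_\varphi(Q)$ within $c_1q$ then determines cut(Q) within $3\varepsilon_0q/4$. The remaining slack lets us replace the fixed real constants by rational approximations.

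Next fix N so large that the error in (11) is at most $c_1q/2$. The averaged field has n = 2Nq sites. An approximation of $\bar Z$ within a factor $\exp(\beta c_1n/4)$ thus solves an NP-hard problem. This proves intractability.

*Step 4: slow mixing.* Let Q be a single vertex and let N → ∞. By (11), the averaged field has

$$P(m=0)\le e^{-\beta N(\varphi_*-o(1))}.$$

The law of m is symmetric, and one step of the sampler changes the integer Nm by at most 1. Hence the function sign(m) has variance 1 − P(m = 0) and Dirichlet form at most P(m = 0). The spectral gap is exponentially small. Q.E.D.

**Proof of Theorem 4.1:** The sparse field has the required structure. We show that for large R it can replace the averaged field.

Fix a configuration and put $X=H^{\rm sp}-\bar H$. As a function of the random orders, X has mean zero. A transposition in one order changes at most two pair potentials, so it changes X by at most 4β. Reveal the Nq positions one at a time. The completions of two different choices at a position can be coupled to differ by a transposition. Each martingale increment therefore has conditional range at most 4β, and Hoeffding's lemma gives

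$$\mathbf E\,e^{\pm X}\le e^{2\beta^2Nq}.$$

The ratio $Z^{\rm sp}/\bar Z$ is the mean of $e^X$ under the averaged field. By Jensen's inequality, its reciprocal is at most the mean of $e^{-X}$. Markov's inequality now shows that, with probability at least $1-2e^{-3}>0.9$,

$$|\log Z^{\rm sp}-\log\bar Z|\le2\beta^2Nq+3 .\tag{13}$$

We must choose the constants of the reduction independently of R. Fix a rational γ ∈ (1/κ, 1). For each R choose rational w ≤ R² and β ≤ κ/R so that w/R² → 1 and $\beta\sqrt w\to\kappa$ as R → ∞. By (9),

$$\sinh^2(\theta(h)/2)=\sinh^2(h/2)+\frac1{4w}.$$

Hence $\sqrt w\,\theta(h/\sqrt w)-|h|$ tends pointwise to $\sqrt{1+h^2}-|h|$. These functions are nonnegative and nonincreasing in |h|, and the limit is continuous and vanishes at infinity. The convergence is therefore uniform on the line.

Taking Legendre transforms, we find that $\sqrt w\,K(y)\to1-\sqrt{1-y^2}$ uniformly on [−1, 1]. Thus φ converges uniformly to

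$$\varphi_\infty(y)=\frac{\gamma y^2}2-\frac{1-\sqrt{1-y^2}}{\kappa}.$$

Since γκ > 1, Step 3 applies to $\varphi_\infty$. Fix α and $c_1$ accordingly; they depend only on κ. By (11) and (13),

$$\Big|\frac1{\beta N}\log\frac{Z^{\rm sp}}{Z_0}-F_{\varphi_\infty}(Q)\Big|\le\Big(\|\varphi-\varphi_\infty\|_\infty+2\beta+o(1)+\frac3{\beta N}\Big)q,$$

where o(1) refers to N → ∞ at fixed R.

For all large R, the first two terms in parentheses total at most $c_1/4$. For each such R, fix N so that the last two do as well. Approximating $Z^{\rm sp}$ within a factor $\exp(\beta c_1n/4)$ then gives a bounded-error randomized algorithm for an NP-hard problem, which implies NP = RP. Q.E.D.

**Proof of Theorem 4.2:** The load is at most 2b. The proof of Theorem 3.1(a) with R = ρ/2 does not use bipartiteness, so the first statement follows.

For the second, take the averaged field above with β = 2b and R = ρ/2. Its energy $\bar H$ depends only on the sums $\sum\sigma_v$ and $\sum\sigma_v^2$ over the carriers of each ring. These sums are the same for templates as for pixels. We may therefore place half of the interaction on the templates and half on the pixels without changing the distribution or its partition function. Every site then has $\beta_v\le b$. Q.E.D.
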